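# Witsenhausen's Characterization of Maximal Correlation by a Common Shift

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof that the Hirschfeld-Gebelein-Rényi maximal correlation is the second singular value of the normalized joint distribution. The usual argument exhibits a singular pair, shows that it is the leading one, and removes it. We replace these steps by one observation: adding the same constant to two standardized variables cannot decrease the cosine of their angle. The argument applies unchanged to discrete, continuous and mixed variables, with no compactness assumption. We also prove directly the $\chi^2$ bound used in fairness-aware learning, with equality when one variable is binary.

## 1. Introduction

Many fairness requirements ask that a prediction $U$ be nearly independent of a sensitive attribute $V$. Mary et al. (2019) measure departures from independence by the maximal correlation, or HGR (Hirschfeld, 1935; Gebelein, 1941; Rényi, 1959). Their method rests on their Theorem 2.2, credited to Witsenhausen (1975), which says that HGR is the second singular value of a matrix $Q$ built from the joint law. From it they deduce their training penalty: $\mathrm{HGR}^2$ is at most a $\chi^2$ divergence, with equality when one variable is binary.

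The shortest proofs of the theorem that we know proceed by deflation (Anantharam et al., 2013; Kinjo & Ohkubo, 2026). They determine the first singular value and its singular vectors, and then read off the second on the orthogonal complements.

Our contribution is a proof that needs neither the first singular value nor any singular vector. The second singular value is the smallest norm to which $Q$ can be reduced by one linear constraint. Centering is such a constraint, and it reduces the norm to at most HGR. No constraint does better, since any constraint can be met by a common shift of the two functions being correlated.

Section 2 proves the theorem and the $\chi^2$ bound, and Section 3 compares the proof with earlier ones. Appendix A treats the estimation lemma of Mary et al.

## 2. HGR as a Singular Value

### 2.1. Measuring Dependence: Definitions

Let $U$ and $V$ take values in arbitrary measurable spaces, with joint law $\pi$ and marginals $\pi_U,\pi_V$. Throughout, $f\in L^2(\pi_U)$ and $g,w\in L^2(\pi_V)$ are real functions, and $\mathbf E[fg]$ means $\mathbf E[f(U)g(V)]$. A function is *standardized* if it has mean $0$ and norm $1$.

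**Definition 2.1** (Maximal correlation)**.** *$\mathrm{HGR}(U,V)$ is the supremum of the Pearson correlations of $f(U)$ and $g(V)$, that is,*

$$\mathrm{HGR}(U,V)=\sup\{\mathbf E[fg] : f,g\text{ standardized}\}.$$

*It is $0$ if no such pair exists.*

Replacing $f$ by $-f$ shows that $\mathrm{HGR}\ge0$.

**The operator $Q$.** Let $Qg=\mathbf E[g(V)\mid U=\cdot\,]$, so that $\langle f,Qg\rangle=\mathbf E[fg]$. For discrete variables, discard the values of probability zero. In the orthonormal bases $\mathbf 1_u/\sqrt{\pi_U(u)}$ and $\mathbf 1_v/\sqrt{\pi_V(v)}$, the matrix of $Q$ is then Witsenhausen's matrix

$$Q(u,v)=\frac{\pi(u,v)}{\sqrt{\pi_U(u)}\sqrt{\pi_V(v)}}. \tag{1}$$

For variables with a joint density, the isometries $f\mapsto f\sqrt{\pi_U}$ and $g\mapsto g\sqrt{\pi_V}$ likewise turn $Q$ into the integral operator with kernel (1).

**The second singular value.** We use its min-max form,

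$$\sigma_2(Q)=\inf_w N(w),\qquad N(w)=\sup\{\langle f,Qg\rangle:\ \|f\|\le1,\ \|g\|\le 1,\ g\perp w\}. \tag{2}$$

For a general bounded operator between Hilbert spaces this is a standard definition (Pietsch, 1974). For matrices and compact operators it agrees with the definition by eigenvalues, as we verify after the proof.

### 2.2. On the Characterization

**Theorem 2.2** (Witsenhausen)**.** *For any random variables $U$ and $V$,*

$$\mathrm{HGR}(U,V)=\sigma_2(Q).$$

*Proof.* If $g\perp1$, then $\mathbf E[fg]=\operatorname{Cov}(f,g)\le \mathrm{HGR}\,\|f\|\,\|g\|$. Hence $\sigma_2(Q)\le N(1)\le\mathrm{HGR}$.

Conversely, take any $w$ and any standardized $f,g$, with correlation $\rho\le1$. Choose $(a,b)$ on the unit circle such that $a\langle1,w\rangle+b\langle g,w\rangle=0$. Then $a+bf$ and $a+bg$ have norm $1$, and $a+bg\perp w$, so

$$N(w)\ \ge\ \mathbf E[(a+bf)(a+bg)]\ =\ a^2+b^2\rho\ \ge\ \rho. \tag{3}$$

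As $w,f,g$ were arbitrary, $\sigma_2(Q)\ge\mathrm{HGR}$. □

**Note on the min-max form.** For completeness, here is the classical Courant-Fischer argument for (2). Let $Q$ be any matrix or compact operator whose domain has dimension at least two. Its singular values $\sigma_1\ge\sigma_2\ge\cdots$, defined by diagonalizing $Q^*Q$, satisfy $\|Qg\|^2=\sum_i\sigma_i^2\langle g,\phi_i\rangle^2$ with orthonormal $\phi_i$. Thus $N(\phi_1)\le\sigma_2$. For any $w$, some unit vector $a\phi_1+b\phi_2$ is orthogonal to $w$, so $N(w)^2\ge a^2\sigma_1^2+b^2\sigma_2^2\ge\sigma_2^2$. In dimension one, (2) gives the usual convention $\sigma_2=0$.

### 2.3. On the $\chi^2$ Bound

Put $\mu=\pi_U\otimes\pi_V$. If $\pi$ has a density $r$ with respect to $\mu$, set

$$\chi^2=\int (r-1)^2\,d\mu=\int r^2\,d\mu-1,$$

and otherwise set $\chi^2=\infty$. For discrete variables, $\chi^2=\sum_{u,v}Q(u,v)^2-1$. For variables with a joint density, the sum becomes an integral.

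**Corollary 2.2.1.** *For any $U$ and $V$, we have $\sigma_2(Q)^2=\mathrm{HGR}^2\le\chi^2$. Equality holds if $U$ or $V$ is binary.*

*Proof.* For the inequality, assume $\chi^2<\infty$. If $f,g$ are standardized, the product $f(u)g(v)$ has mean $0$ and norm $1$ under $\mu$. By Cauchy-Schwarz,

$$\mathbf E[fg]=\int (r-1)fg\,d\mu\le\sqrt{\chi^2}.$$

For the equality, suppose by symmetry that $U$ takes two values, each with positive probability. Since $\pi(\{u\}\times B)\le\pi_V(B)$, the density $r$ exists and is bounded. The centered functions of $U$ are the multiples of a single standardized $f$. For almost every $v$, the function $r(\cdot,v)-1$ is centered, so

$$r(u,v)=1+f(u)h(v)$$

with $h$ bounded and measurable. Integrating against this density gives

$$0=\mathbf E[f]=\int h\,d\pi_V,\qquad \mathbf E[fh]=\|h\|^2=\chi^2.$$

If $h=0$, then $\chi^2=0$ and equality follows from the inequality. Otherwise $f$ and $h/\|h\|$ are standardized and have correlation $\sqrt{\chi^2}$. □

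### 2.4. Estimation from a Sample

Suppose that $U$ and $V$ take finitely many values, each with positive probability. Let $\widehat\pi$ be the empirical law of $n$ independent observations, and let $\widehat{\mathrm{HGR}}$ be its maximal correlation. Let $\widehat Q$ be its matrix (1), with $0/0=0$, and put $E=\sqrt n(\widehat Q-Q)$. The next statement collects Lemmas 2.3 and A.1 of Mary et al. (2019), with one necessary hypothesis added.

**Lemma 2.3.** *The entries of $E$ are jointly asymptotically normal, and*

$$|\widehat{\mathrm{HGR}}-\mathrm{HGR}|^2\le\frac1n\operatorname{trace}(E'E).$$

*If $\sigma_2(Q)$ is simple and positive, then $\sqrt n(\widehat{\mathrm{HGR}}-\mathrm{HGR})$ is asymptotically normal. These normal limits are centered and may be degenerate. The multinomial bootstrap reproduces them, as well as the limit law of $\operatorname{trace}(E'E)$.*

The proof is in Appendix A.

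**Note on positivity.** The added hypothesis is $\sigma_2(Q)>0$. For two independent fair bits, the singular values $1$ and $0$ are both simple. However, $\widehat{\mathrm{HGR}}$ is then the absolute sample correlation, so $\sqrt n\,\widehat{\mathrm{HGR}}$ converges in law to $|\mathcal N(0,1)|$.

## 3. Comparison with Earlier Proofs

### 3.1. State of the Art

The spectral description of maximal correlation goes back to Hirschfeld (1935), Gebelein (1941), Lancaster (1958) and Rényi (1959). After the change of coordinates (1), its standard proof has three steps.

1. Check that $Q\sqrt{\pi_V}=\sqrt{\pi_U}$ and $Q'\sqrt{\pi_U}=\sqrt{\pi_V}$, so that these vectors form a singular pair.
2. Show that no singular value exceeds $1$, so that this pair is a leading one.
3. Use a singular value decomposition starting with this pair, or the corresponding variational principle, to identify $\sigma_2$ with the maximum over the two orthogonal complements.

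Anantharam et al. (2013) give a one-sentence sketch for finite alphabets, which leaves steps 2 and 3 implicit. Kang & Ulukus (2011) obtain step 2 from a stochastic matrix similar to $QQ'$. Kinjo & Ohkubo (2026) obtain it from Cauchy-Schwarz and prove step 3 in an appendix.

A related formulation identifies HGR with the norm of the centered matrix $Q-\sqrt{\pi_U}\sqrt{\pi_V}'$ (Peyre, 2010; Li & El Gamal, 2014). Our inequality $N(1)\le\mathrm{HGR}$ is essentially one half of that identity. One must still show that this norm equals $\sigma_2(Q)$, which is what the three steps do.

### 3.2. What the Shift Replaces

Line (3) replaces the three steps. Beyond the general formula (2), it uses only the expansion of a product and the fact that a correlation is at most $1$. It involves no adjoint, invariant subspace or optimizer. It therefore does not matter whether the top singular value is repeated, whether the supremum defining HGR is attained, or whether $Q$ is compact. Deflation is itself short and can be adapted to non-compact operators, so the gain is a more economical argument for a known statement.

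Choosing a vector in a plane to satisfy one linear constraint is the familiar device behind the Courant-Fischer and interlacing theorems. We have not seen it applied through the common shift (3), although we cannot exclude an earlier appearance for so classical a theorem.

We claim no novelty for the other arguments. The inequality $\mathrm{HGR}^2\le\chi^2$ goes back to Lancaster (1958) and Rényi (1959), and its Cauchy-Schwarz proof is classical. The function $h=\mathbf E[f(U)\mid V=\cdot\,]$ is Rényi's optimal partner for $f$. Anantharam et al. (2013) and Mary et al. (2019) derive the binary equality from the sum of the squared singular values. The direct route avoids that identity and its extension to Hilbert-Schmidt operators.

## 4. Conclusion

Witsenhausen's characterization says that no linear constraint lowers the norm of $Q$ more than centering does. A common shift reduces this statement to the inequality $a^2+b^2\rho\ge\rho$, for every joint distribution.

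## A. Limit Laws for the Empirical Coefficient

We use the delta method and its bootstrap version (van der Vaart, 1998, Theorems 3.1, 23.4 and 23.5) in the following form. Let $\Phi$ be a vector-valued map that is continuously differentiable near $\pi$, and let $\widehat\pi^*$ be the empirical law of $n$ independent draws from $\widehat\pi$. Then $\sqrt n(\Phi(\widehat\pi)-\Phi(\pi))$ has a centered Gaussian limit. Almost surely, the conditional law of $\sqrt n(\Phi(\widehat\pi^*)-\Phi(\widehat\pi))$ given the data has the same limit.

*Proof of Lemma 2.3.* Formula (1) is smooth on the open set of real tables with positive row and column sums. Taking it as $\Phi$ proves the claims about $E$. Those about the law of $\operatorname{trace}(E'E)$ follow by continuous mapping.

For Euclidean vectors $x,y$ of norm at most $1$, Cauchy-Schwarz gives $|x'(\widehat Q-Q)y|\le\|\widehat Q-Q\|_F$, where $\|\cdot\|_F$ is the Frobenius norm. Hence, by (2),

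$$|\sigma_2(\widehat Q)-\sigma_2(Q)|^2\le\|\widehat Q-Q\|_F^2=\frac1n\operatorname{trace}(E'E).$$

Unobserved values only add zero rows or columns to $\widehat Q$, which leave $\sigma_2$ unchanged. Theorem 2.2 now gives the stated bound.

Finally, suppose that $\sigma_2(Q)$ is simple and positive. Then $\sigma_2(Q)^2$ is a simple root of the characteristic polynomial of $Q'Q$. By the implicit function theorem and the continuity just proved, $\sigma_2^2$ is a smooth function of the table near $\pi$. By positivity, so is $\sigma_2$. Taking this function as $\Phi$ completes the proof. □
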